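# Regulated State Synchronization under Long Input Delays with Jitter and Reordering: The Exact Limit of Scale-Free Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scale-free regulated state synchronization of identical linear agents that are stabilizable, detectable and not exponentially unstable. Each input channel has its own unknown time-varying delay. The delay is at most $\bar\tau$, varies by at most $J$, and never swaps two commands issued more than $r$ apart. As in the design of Liu et al., agents measure their delayed inputs and exchange protocol variables. Let $\omega$ be the largest imaginary-axis frequency of the agent. We give an explicit function $\Theta$ such that, for every $\bar\tau$, a nonlinear sampled-data protocol solves the problem if $\omega J<\Theta(\omega r)$. If this inequality fails, $\omega\bar\tau\ge\pi$ and the input matrix has full column rank, then no causal protocol solves it. We have $\Theta(0)=\pi$, $\Theta(R)=2\pi/3$ for $R\ge0.864$, and $\pi-\Theta(R)\sim1.848\ldots\sqrt R$ as $R\to0$.

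## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is scale-free if it is designed without knowledge of the graph or of the number of agents. This paper asks how much uncertainty in the input delays such a protocol can tolerate.

For constant delays, low-gain designs were developed in [4, 5]. Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [1] obtained a scale-free linear protocol under the condition $\omega\bar\tau<\pi/2$. The same condition appears in their discrete-time version [2]. For heterogeneous introspective agents, it is imposed on a freely chosen target model [3]. For a single scalar plant, Middleton and Miller [6] showed that linear time-invariant control cannot pass $\omega\bar\tau=2\pi$, whereas time-varying and adaptive controllers handle arbitrarily long constant delays [7, 8].

For time-varying delays, the available results are mainly sufficient conditions of small-gain or Lyapunov type, see [9, 10]. Limitations are known for transmission delays [11] and clock offsets [12]. The classical obstruction is pathological sampling [13]: holding the input for half a period destroys the controllability of an oscillator. We know of no published result that determines how much jitter can be tolerated for a given amount of reordering.

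Our starting point is a feature of the protocol in [1]. It feeds the delayed input to its internal model, so the network error does not depend on the delays at all. We keep this part and replace the local feedback. The contributions are as follows.

- For all agents considered in [1], we design a nonlinear scale-free protocol that works when $\omega J<\Theta(\omega r)$, with no restriction on $\bar\tau$ (Theorems 1 and 2). Since $\Theta\ge2\pi/3$, this includes all measurable delays with $\omega\bar\tau<\pi/2$.
- If $\omega\bar\tau\ge\pi$ and the input matrix has full column rank, the condition is necessary for all causal protocols, even centralized ones (Theorem 3). For multi-input agents this uses that different channels may have different delays.
- The function $\Theta$ has a square-root cusp at zero (Theorem 4), so slight reordering is disproportionately costly. Synchronization can be impossible even though every individual delay leaves the agent controllable (Section 5.2).

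The network filters are those of [1], and the Riccati equation is the standard low-gain one [14]. Staircase commands are familiar from input shaping [15], and searching a finite list of candidates comes from switching control [16]. We also use a Bernstein-type inequality of Duffin and Schaeffer [17].

### Notations and definitions

We write $j=\sqrt{-1}$, $|\cdot|$ for the Euclidean or induced norm, and $\|\cdot\|$ for the norm of $L^2(0,T)$. The symbol $\mathbb 1\{\cdot\}$ is an indicator. A *trigonometric polynomial* is a real finite sum of sinusoids and a constant, with arbitrary frequencies.

The spectral radius of $M$ is $\lambda(M)$. If $M$ is nonnegative and $\nu$ is a positive vector, then $M\nu>a\nu$ entrywise implies $\lambda(M)>a$, and $M\nu\le a\nu$ implies $\lambda(M)\le a$. If $M$ is positive, $\lambda(M)$ is a simple eigenvalue with positive left and right eigenvectors, called Perron vectors.

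A weighted directed graph has weights $a_{il}\ge0$ with $a_{ii}=0$, where $a_{il}>0$ means an edge from $l$ to $i$. Its Laplacian is $L$.

## 2 Problem formulation

Consider $N$ agents
$$\dot x_i=Ax_i+Bv_i,\qquad y_i=Cx_i,\qquad v_{i\kappa}(t)=u_{i\kappa}(t-\tau_{i\kappa}(t)),\quad\kappa=1,\dots,m.\tag{1}$$
We call $u_i$ the *command* and $v_i$ the *applied input*. Commands vanish for $t<0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue with positive real part.

Let $\omega$ be the largest real number such that $j\omega$ is an eigenvalue of $A$, with $\omega=0$ if $A$ is Hurwitz. This is $\omega_{\max}$ in [1].

**Definition 1.** The set $\mathcal D(\bar\tau,J,r)$ consists of the Borel functions $\tau:\mathbb R\to[0,\bar\tau]$ such that, for all $t<t'$,
$$|\tau(t')-\tau(t)|\le J,\qquad t'-\tau(t')\ge t-\tau(t)-r.$$
We call $J$ the *jitter* and $r$ the *reordering depth*.

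**Remark 1.** The constant delays of [1] have $J=0$. The case $r=0$ describes delays that preserve order, including all differentiable ones with $\dot\tau\le1$. For $r\ge J$ the order is unrestricted. The window of width $J$ in which a delay moves is unknown and may differ between agents and channels.

The exosystem is $\dot x_r=Ax_r$, $y_r=Cx_r$. Given a nonempty root set $\mathcal C$, put $\iota_i=\mathbb 1\{i\in\mathcal C\}$. Agent $i$ measures $v_i$ and
$$\bar\zeta_i=\sum_la_{il}(y_i-y_l)+\iota_i(y_i-y_r).$$
It also receives $\sum_la_{il}(\xi_i-\xi_l)$, where $\xi_l$ is a variable produced by the protocol of agent $l$. This is the information used in [1].

Let $\mathbb G^N_{\mathcal C}$ be the set of graphs in which every node is reachable from $\mathcal C$. For such graphs, all eigenvalues of $\bar L=L+\operatorname{diag}\{\iota_i\}$ have positive real part [1].

**Problem 1.** Using only $(A,B,C)$ and $(\bar\tau,J,r)$, find a causal protocol with the above information such that $\tilde x_i:=x_i-x_r\to0$ for all $i$. This must hold for every $N$, every graph in $\mathbb G^N_{\mathcal C}$, all initial states and all $\tau_{i\kappa}\in\mathcal D(\bar\tau,J,r)$.

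Unlike [1], we allow nonlinear and time-varying protocols.

## 3 Protocol Design

We first define the bound. For $\beta\ge0$ put $c^\pm(x)=\cos(\beta\pm x)$. For $\mu\in\mathbb R^k$, let $M(\mu)$ be the $k\times k$ matrix with entries
$$M(\mu)_{il}=c^-(\mu_l)\,\mathbb 1\{l\le i\}+c^+(\mu_l)\,\mathbb 1\{l\ge i\}.$$
For $R\ge0$, let $\mu^{k,R}$ have entries $(l-\frac{k+1}2)R$, $l=1,\dots,k$. Consider the condition
$$2\beta+(k-1)R<\pi\qquad\text{and}\qquad\lambda\big(M(\mu^{k,R})\big)>1,\tag{2}$$
and define
$$\Theta(R)=\sup\{2\beta:\ \text{(2) holds for some integer }k\ge1\}.$$

For $k=1$ the spectral radius is $2\cos\beta$, so (2) holds whenever $\beta<\pi/3$. If (2) holds with $\beta\ge\pi/3$, then $|\mu_l|<\pi/6$, and lowering $\beta$ towards $\pi/3$ increases every entry of $M$. Moreover, (2) is an open condition. Hence $2\pi/3\le\Theta\le\pi$, and (2) holds for some $k$ exactly when $2\beta<\Theta(R)$.

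Throughout this section we assume
$$\omega J<\Theta(\omega r).\tag{3}$$
Fix $\eta>0$ such that $\beta:=\omega(J/2+\eta)$ satisfies $2\beta<\Theta(\omega r)$. Fix $k$ satisfying (2) with $R=\omega r$, taking $k=1$ if $\beta<\pi/3$. Then $\mu=\mu^{k,R}$ satisfies
$$0\le\beta\pm\mu_l<\pi/2.\tag{4}$$

### 3.1 Full-state coupling

Let $C=I$. If $A$ is Hurwitz, $u_i=0$ suffices. Otherwise, split the state space into the Hurwitz and imaginary-axis parts of $A$. Let $\Pi x$ be the coordinates of the second part, so that $\Pi A=A_0\Pi$. With $B_0=\Pi B$, the pair $(A_0,B_0)$ is controllable. For $\varepsilon>0$ the equation
$$A_0^{\mathsf T}P_\varepsilon+P_\varepsilon A_0-P_\varepsilon B_0B_0^{\mathsf T}P_\varepsilon+\varepsilon I=0\tag{5}$$
has a unique positive definite solution, and $P_\varepsilon\to0$ as $\varepsilon\to0$ [14].

Let $\mathcal S$ be the finite-dimensional space of real scalar solutions of $\det(\frac d{dt}I-A_0)h=0$. Let $\Sigma$ be the set of Borel maps $\sigma:\mathbb R\to\mathbb R$ with
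$$|\sigma(t)-t|\le J/2+\eta,\qquad\sigma(t')\ge\sigma(t)-r\quad(t'>t).$$
A *waveform* is a compactly supported step function $g$ with $|g|\le1$. Its *guaranteed work* against $h$ is
$$W(h,g)=\inf_{\sigma\in\Sigma}\int_{\mathbb R}h(t)\,g(\sigma(t))\,dt.$$
Lemma 2 below provides $T>0$, $c>0$ and a finite set $\mathcal W$ of waveforms vanishing outside $[\bar\tau,T-\bar\tau)$, such that
$$\max_{g\in\mathcal W}W(h,g)\ge c\|h\|\qquad\text{for all }h\in\mathcal S.\tag{6}$$

Agent $i$ runs the filter of [1],
$$\dot\chi_i=A\chi_i+Bv_i+\bar\zeta_i-\sum_la_{il}(\chi_i-\chi_l)-\iota_i\chi_i.\tag{7}$$
It also stores a nominal delay $d_{i\kappa}$ for each channel, initially zero. On each frame $[pT,(p+1)T)$, $p=0,1,\dots$, it acts as follows.

1. Form $h(t)=B_0^{\mathsf T}P_\varepsilon e^{A_0t}\Pi\chi_i(pT)$. Choose a channel $\kappa$ for which $\alpha=\|h_\kappa\|$ is largest, and choose $g\in\mathcal W$ with $W(h_\kappa,g)\ge c\alpha$.
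2. Send $u_{i\kappa}(pT+t)=-\rho\alpha\,g(t+d_{i\kappa})$ for $0\le t<T$, and send zero on the other channels.
3. At the end of the frame, test whether
$$\int_0^Th(t)^{\mathsf T}v_i(pT+t)\,dt\le-c\rho\alpha^2.\tag{8}$$
If the test fails, increase $d_{i\kappa}$ by $\eta$.

**Theorem 1.** *Let $C=I$, and let Assumption 1 and (3) hold. Then Problem 1 is solvable for every $\bar\tau$. Specifically, for $\rho=(m+1)/c$ there is $\varepsilon^*>0$, depending only on the agent model and $(\bar\tau,J,r)$, such that for every $\varepsilon\in(0,\varepsilon^*]$ the filter (7) with rules 1–3 solves Problem 1. Convergence is exponential.*

The proof uses two lemmas.

**Lemma 1** ([17]). *If $H$ is a trigonometric polynomial with frequencies at most $\omega$ and $|H|\le1$ on $\mathbb R$, then $H'(t)^2\le\omega^2(1-H(t)^2)$ for all $t$.*

**Lemma 2.** *Under (3), there exist $T$, $c$ and $\mathcal W$ satisfying (6).*

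*Proof.* We first show that every nonzero trigonometric polynomial $f$ with frequencies at most $\omega$ admits a waveform with $W(f,g)>0$.

If $f$ has mean $\bar f\ne0$, a rectangular pulse of length $\ell$ and height $\operatorname{sign}\bar f$ has guaranteed work $|\bar f|\ell-O(1)$. This is positive for large $\ell$.

If $f$ has mean zero, then $\omega>0$. After positive scaling, $f$ has a primitive $H$ with $\sup H=1$ and $\inf H=-1$. By Lemma 1, $\arccos(\pm H)$ is $\omega$-Lipschitz. Hence, if $|H(t_0)|\ge\cos\varepsilon_1$ for a small $\varepsilon_1>0$, then
$$|f(t_0+t)|\le\omega\big(\sin(\omega|t|)+\varepsilon_1\big)\qquad\text{for }\omega|t|\le\pi/2.\tag{9}$$
Let $\nu$ be the right Perron vector of $M(\mu)$ with $\sum_l\nu_l=1$. Write $\lambda=\lambda(M(\mu))$ and $\gamma=(\lambda-1)\min_l\nu_l>0$. Define the staircase
$$S_{t_0}(s)=\sum_{l=1}^k\nu_l\,\mathbb 1\{s\ge s_l\},\qquad s_l=t_0+\mu_l/\omega.$$
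Consecutive steps are $r$ apart.

Fix $\sigma\in\Sigma$. Call step $l$ *early* if $\sigma(t)\ge s_l$ for some $t<t_0$, and *late* if $\sigma(t')<s_l$ for some $t'\ge t_0$. If step $i$ were early and a step $l<i$ were late, then
$$\sigma(t')<s_l\le s_i-r\le\sigma(t)-r$$
with $t'>t$, which is excluded. So there is an index $i$ such that all early steps have $l\le i$ and all late steps have $l\ge i$.

The functions $\mathbb 1\{\sigma(t)\ge s_l\}$ and $\mathbb 1\{t\ge t_0\}$ can differ only for $-(\beta-\mu_l)\le\omega(t-t_0)<0$, if step $l$ is early, and for $0\le\omega(t-t_0)\le\beta+\mu_l$, if it is late. By (4) and (9),
$$\begin{aligned}
\Big|\int f(t)\big(S_{t_0}(\sigma(t))-\mathbb 1\{t\ge t_0\}\big)dt\Big|
&\le\sum_{l\le i}\nu_l(1-c^-(\mu_l))+\sum_{l\ge i}\nu_l(1-c^+(\mu_l))+\pi\varepsilon_1\\
&=1+\nu_i-\lambda\nu_i+\pi\varepsilon_1\\
&\le1-\gamma+\pi\varepsilon_1.
\end{aligned}$$
Choose $t_1,t_2$ with $H(t_1)\le-\cos\varepsilon_1$ and $H(t_2)\ge\cos\varepsilon_1$. The waveform $g=S_{t_1}-S_{t_2}$ satisfies
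$$W(f,g)\ge2\cos\varepsilon_1-2(1-\gamma+\pi\varepsilon_1),$$
which is positive for small $\varepsilon_1$.

Now let $h\in\mathcal S$ be nonzero. Write $h(t)=\sum_{a=0}^dt^af_a(t)$, with trigonometric polynomials $f_a$ and $f_d\ne0$. Dirichlet's approximation theorem gives $T_n\to\infty$ with $e^{j\omega'T_n}\to1$ for each frequency $\omega'$ of $f_d$. Then $T_n^{-d}h(\cdot+T_n)\to f_d$ locally uniformly.

For fixed $g$, the map $W(\cdot,g)$ is positively homogeneous and continuous under locally uniform convergence. Also, $W$ is unchanged when both arguments are translated. Hence a sufficiently late translate of a waveform for $f_d$ has positive guaranteed work against $h$ and is supported in $[\bar\tau,\infty)$.

Compactness of the unit sphere of $\mathcal S$ now gives a finite set $\mathcal W$ for which $\max_{g\in\mathcal W}W(\cdot,g)$ has a positive minimum on that sphere. Take $T$ so large that all these waveforms vanish outside $[\bar\tau,T-\bar\tau)$. Equivalence of norms on $\mathcal S$ gives (6). ∎

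*Proof of Theorem 1.* There are three steps.

**Step 1: the network error.** For the stacked vector $e=\tilde x-\chi$, the applied inputs cancel:
$$\dot e=(I\otimes A-\bar L\otimes I)e.$$
The eigenvalues of this matrix are differences of eigenvalues of $A$ and of $\bar L$. It is therefore Hurwitz, and $e\to0$ exponentially.

**Step 2: the test fails only finitely often.** Let $d^*_{i\kappa}$ be $\frac12(\inf\tau_{i\kappa}+\sup\tau_{i\kappa})$, rounded down to a multiple of $\eta$. Then $d^*_{i\kappa}\in[0,\bar\tau]$ and $|\tau_{i\kappa}-d^*_{i\kappa}|\le J/2+\eta$.

As long as the nominal delays lie in $[0,\bar\tau]$, the support condition on $\mathcal W$ ensures that each command is sent and applied entirely within its own frame. On the selected channel,
$$v_{i\kappa}(pT+t)=-\rho\alpha\,g(\sigma(t)),\qquad\sigma(t)=t-\tau_{i\kappa}(pT+t)+d_{i\kappa}.$$
If $d_{i\kappa}=d^*_{i\kappa}$, then $\sigma\in\Sigma$, so (8) holds. By induction, $d_{i\kappa}$ never exceeds $d^*_{i\kappa}$. Each agent thus has at most $m\bar\tau/\eta$ failed frames.

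**Step 3: contraction.** Fix an agent and a frame. Write $\hat z=\Pi\chi_i(pT)$, $v(t)=v_i(pT+t)$ and $|z|_P^2=z^{\mathsf T}P_\varepsilon z$. Let $z$ solve $\dot z=A_0z+B_0v$ with $z(0)=\hat z$. Then $B_0^{\mathsf T}P_\varepsilon z=h+\Delta$, where
$$\|\Delta\|\le C_1|P_\varepsilon|\,\|v\|,\qquad\|v\|\le\rho\alpha\sqrt T,\qquad\|h\|^2\le m\alpha^2,$$
and $C_1$ does not depend on $\varepsilon$. By (5),
$$\tfrac d{dt}|z|_P^2=-\varepsilon|z|^2+|h+\Delta|^2+2(h+\Delta)^{\mathsf T}v.$$
If (8) holds, integration gives
$$|z(T)|_P^2-|\hat z|_P^2\le-\varepsilon\|z\|^2+2(m-c\rho)\alpha^2+2\|\Delta\|^2+2\|\Delta\|\|v\|.$$
We have $m-c\rho=-1$ and $P_\varepsilon\to0$. So there is $\varepsilon^*$ such that the right side is at most $-\varepsilon\|z\|^2-\alpha^2$ for all $\varepsilon\le\varepsilon^*$. Fix such an $\varepsilon$.

Variation of constants gives $|\hat z|\le C_2(\|z\|+\|v\|)$. Consequently $|z(T)|_P\le\theta|\hat z|_P$ for a fixed $\theta<1$. In a failed frame we still have $|z(T)|_P\le C_3|\hat z|_P$.

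The actual state $z_i=\Pi\tilde x_i$ satisfies $z_i(pT)=\hat z+\Pi e_i(pT)$ and $z_i((p+1)T)=z(T)+e^{A_0T}\Pi e_i(pT)$. Therefore
$$|z_i((p+1)T)|_P\le\theta_p|z_i(pT)|_P+C_4|e_i(pT)|,$$
where $\theta_p=C_3$ in failed frames and $\theta_p=\theta$ otherwise. By Steps 1 and 2, $z_i(pT)\to0$ exponentially. The same follows for $u_i$, $v_i$ and $z_i$, and then for the Hurwitz part of $\tilde x_i$. ∎

### 3.2 Partial-state coupling

Choose $K$ such that $A-KC$ is Hurwitz. We replace (7) by the partial-state filter of [1], in which agents exchange $\chi_i$ and $v_i$:
$$\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B\sum_la_{il}(v_i-v_l)+\iota_iBv_i+K(\bar\zeta_i-C\hat x_i),\\
\dot\chi_i&=A\chi_i+Bv_i+\hat x_i-\sum_la_{il}(\chi_i-\chi_l)-\iota_i\chi_i.
\end{aligned}\tag{10}$$

**Theorem 2.** *Let Assumption 1 and (3) hold, and let $\bar\tau$ be arbitrary. With $\rho$ and $\varepsilon$ as in Theorem 1, the filter (10) with rules 1–3 solves Problem 1. Convergence is exponential.*

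*Proof.* Put $e=\tilde x-\chi$ and $\bar e=(\bar L\otimes I)\tilde x-\hat x$. Then
$$\dot{\bar e}=(I\otimes(A-KC))\bar e,\qquad\dot e=(I\otimes A-\bar L\otimes I)e+\bar e.$$
Thus $e\to0$ exponentially. Steps 2 and 3 of the previous proof use nothing else about the filter. ∎

## 4 Necessity of the Bound

In this section a *causal protocol* is any rule that produces locally bounded Borel commands and has the following property: for given initial states, the commands on $(-\infty,t]$ depend only on the delays on $(-\infty,t)$. Such a protocol may know the graph, all states and all past delays.

**Theorem 3.** *Let Assumption 1 hold, let $B$ have full column rank, and let $\omega\bar\tau\ge\pi$. Suppose $\omega J\ge\Theta(\omega r)$. Then, for every $N$, every graph and every causal protocol, there are initial states and delays $\tau_{i\kappa}\in\mathcal D(\bar\tau,J,r)$ for which $\tilde x_1\not\to0$. Hence, under the first three hypotheses, Problem 1 is solvable if and only if (3) holds.*

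For single-input agents the rank condition follows from stabilizability, since $\omega>0$.

We need three lemmas. In all of them, $\beta\in[\pi/3,\pi/2)$, $\delta=\pi/2-\beta$ and $R>0$. A *chain* is a vector $\mu\in[-\delta,\delta]^k$ with $\mu_{l+1}-\mu_l\ge R$. On $[-\delta,\delta]$, both $c^\pm$ are strictly concave with values in $[0,1)$. Moreover, $c^-$ increases and $c^+$ decreases.

**Lemma 3.** *For a chain $\mu$, define $F_0=0$ and*
$$F_l=\frac{c^-(\mu_l)+(1-c^-(\mu_l))F_{l-1}}{1-c^+(\mu_l)},\qquad l=1,\dots,k.\tag{11}$$
*Then $\lambda(M(\mu))>1$ if and only if $F_k>1$.*

*Proof.* Write $c_l^\pm=c^\pm(\mu_l)$ and $M=M(\mu)$. For every vector $\nu$,
$$(M\nu)_{l+1}-(M\nu)_l=c^-_{l+1}\nu_{l+1}-c^+_l\nu_l.\tag{12}$$
Choose $\nu>0$ with $(1-c^-_{l+1})\nu_{l+1}=(1-c^+_l)\nu_l$. By (12), all entries of $M\nu-\nu$ are equal. The last entry is $\sum_lc_l^-\nu_l-(1-c_k^+)\nu_k$.

Multiplying (11) by $(1-c_l^+)\nu_l$ and summing gives $\sum_lc^-_l\nu_l=(1-c^+_k)\nu_kF_k$. So every entry of $M\nu-\nu$ equals $(1-c_k^+)\nu_k(F_k-1)$, and the claim follows. ∎

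**Lemma 4.** *The maximum of $\lambda(M(\mu))$ over chains of all lengths is attained at $\mu^{k,R}$ for some $k$ with $(k-1)R<2\delta$.*

*Proof.* The chains form finitely many compact sets, so a maximizer exists. Take one of least length $k$, and let $\lambda$ be the maximum. If $k=1$, then $\lambda=2\cos\beta\cos\mu_1$, so $\mu_1=0$. Let $k\ge2$.

*The chain is interior.* If $\mu_k=\delta$, the last column of $M(\mu)$ vanishes off the diagonal. Then $M(\mu)$ is block triangular, and its diagonal blocks belong to shorter chains. This contradicts minimality. The case $\mu_1=-\delta$ is symmetric. Hence $M(\mu)$ is positive.

*All gaps equal $R$.* Let $w$ and $\nu$ be left and right Perron vectors with $w^{\mathsf T}\nu=1$. Then
$$\frac1{\nu_l}\frac{\partial\lambda}{\partial\mu_l}=\sin(\beta-\mu_l)\sum_{i\ge l}w_i-\sin(\beta+\mu_l)\sum_{i\le l}w_i.$$
The right side is strictly decreasing in $l$. If $\mu_{l+1}-\mu_l>R$, we may raise $\mu_l$ alone or lower $\mu_{l+1}$ alone. Maximality would give $\partial\lambda/\partial\mu_l\le0\le\partial\lambda/\partial\mu_{l+1}$, which is impossible. Thus $\mu_l=\mu^{k,R}_l+x$ for some $x$.

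*The chain is centered.* Put $\mu'_l=\mu_l^{k,R}-x$. The matrix $M(\mu')$ is $M(\mu)$ with rows and columns reversed, so it has the same spectral radius. Let $\nu'$ be its right Perron vector. If $x\ne0$, we may assume $x>0$. By (12),
$$\frac{\nu_{l+1}}{\nu_l}=\frac{\lambda-c^+(\mu_l)}{\lambda-c^-(\mu_{l+1})}>\frac{\lambda-c^+(\mu'_l)}{\lambda-c^-(\mu'_{l+1})}=\frac{\nu'_{l+1}}{\nu'_l}.$$
All numerators and denominators are positive, because $\lambda$ is at least each diagonal entry. Hence $\theta_l=\nu_l/(\nu_l+\nu'_l)$ increases with $l$, and
$$\bar\mu_l=\theta_l\mu_l+(1-\theta_l)\mu'_l=\mu_l^{k,R}+(2\theta_l-1)x$$
is again a chain. Strict concavity of $c^\pm$ gives
$$M(\bar\mu)(\nu+\nu')>M(\mu)\nu+M(\mu')\nu'=\lambda(\nu+\nu').$$
So $\lambda(M(\bar\mu))>\lambda$, a contradiction. ∎

The next lemma shows that, once the staircases fail, every command can be neutralized over half a period.

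**Lemma 5.** *Suppose $2\beta\ge\Theta(R)$. For every bounded Borel function $u:[-\delta,\delta]\to\mathbb R$ and every $\varepsilon_1>0$, there is a Borel map $\sigma:[-\pi/2,\pi/2)\to[-\delta,\delta]$ such that*
$$|\sigma(t)-t|\le\beta,\qquad\sigma(t')\ge\sigma(t)-R\quad(t'>t),\tag{13}$$
$$\int_{-\pi/2}^{\pi/2}u(\sigma(t))\sin t\,dt\le\varepsilon_1.\tag{14}$$

*Proof.* For $q\in[-\delta,\delta]$ define
$$\sigma_q(t)=\begin{cases}\min\{t+\beta,\ q+R,\ \delta\},&t<0,\\ \max\{t-\beta,\ q\},&t\ge0.\end{cases}$$
This map takes values in $[-\delta,\delta]$. It is nondecreasing except for a drop of at most $R$ at $t=0$. Since $\delta\le\beta$, it satisfies (13). For $x\in(-\delta,\delta)$, direct integration gives
$$\int_{-\pi/2}^{\pi/2}\mathbb 1\{\sigma_q(t)\ge x\}\sin t\,dt=1-(1-c^+(x))\mathbb 1\{q<x\}-(1-c^-(x))\mathbb 1\{q\ge x-R\}.\tag{15}$$

**Step 1: a distribution for $q$.** Let $F(x)$ be the supremum of the terminal value $F_k$ in (11) over all chains with $\mu_k\le x$. Put $F(x)=0$ for $x<-\delta$. The function $F$ is nonnegative and nondecreasing. Since (2) fails for every $k$, Lemmas 3 and 4 give $F\le1$.

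A point $x\in[-\delta,\delta]$ can be appended to any chain ending at or before $x-R$, or can form a chain on its own. By (11),
$$(1-c^+(x))F(x)+(1-c^-(x))\big(1-F(x-R)\big)\ge1.\tag{16}$$
Let $q$ be random in $[-\delta,\delta]$, with $\Pr(q\le x)=F(x+)$ for $x<\delta$ and the remaining mass at $\delta$.

**Step 2: nondecreasing commands.** Define a finite signed measure on $[-\delta,\delta]$ by
$$\mathsf m(E)=\mathbb E\int_{-\pi/2}^{\pi/2}\mathbb 1\{\sigma_q(t)\in E\}\sin t\,dt.$$
Its total mass is zero. By (15) and (16), $\mathsf m([x,\delta])\le0$ whenever $x\in(-\delta,\delta)$ and $F$ is continuous at both $x$ and $x-R$. Such $x$ are dense. Taking monotone limits shows that $\mathsf m$ is nonpositive on every interval $[x,\delta]$ or $(x,\delta]$ contained in $[-\delta,\delta]$.

Put $u^*(x)=\sup_{[-\delta,x]}u$. Each superlevel set of $u^*$ is such an interval or is empty. Integrating over levels gives $\int u^*\,d\mathsf m\le0$. Hence some deterministic $q$ satisfies
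$$\int_{-\pi/2}^{\pi/2}u^*(\sigma_q(t))\sin t\,dt\le0.\tag{17}$$

**Step 3: general commands.** For $t\ge0$ take $\sigma=\sigma_q$. Since $u\le u^*$, this does not increase the integral over $t\ge0$.

Partition $[-\pi/2,0)$ into short intervals with left endpoints $t_0<t_1<\cdots$. On the interval starting at $t_n$, let $\sigma$ be a constant $\psi_n\in[-\delta,\sigma_q(t_n)]$ with
$$u(\psi_n)\ge u^*(\sigma_q(t_n))-\varepsilon_1/2.$$
These constants can be chosen nondecreasing. Indeed, keep $\psi_{n-1}$ if it still qualifies. Otherwise $u^*(\sigma_q(t_n))>u^*(\sigma_q(t_{n-1}))$, so $\psi_n$ can be taken to the right of $\sigma_q(t_{n-1})$.

For $t<0$ we have $t-\beta\le-\delta\le\sigma(t)\le\sigma_q(t)$, so (13) holds. The function $u^*\circ\sigma_q$ is bounded and monotone on $[-\pi/2,0)$. Thus (17) implies (14) when the partition is fine enough. ∎

*Proof of Theorem 3.* Rescale time so that $\omega=1$. Put $R=r$, $\beta=\min\{J,\pi\}/2$ and $\delta=\pi/2-\beta$.

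If $J\ge\pi$, then $\delta=0$, and $\sigma\equiv0$ satisfies (13) and (14). If $J<\pi$, then $\beta\ge\pi/3$, because $\Theta\ge2\pi/3$. In that case also $R>0$, because $\lambda(M(\mu^{k,0}))=(k+1)\cos\beta$ exceeds one for large $k$. So the conclusion of Lemma 5 is available in both cases.

**Step 1: a mode of agent 1.** Let $w\ne0$ satisfy $w^{\mathsf T}A=jw^{\mathsf T}$, with plain transpose. Put $\varphi(t)=\operatorname{Re}(e^{-jt}w)$. This function is bounded, $\varphi(0)\ne0$, and
$$\frac d{dt}\big(\varphi^{\mathsf T}\tilde x_1\big)=\varphi^{\mathsf T}Bv_1=\sum_{\kappa=1}^mb_\kappa\sin(t-\phi_\kappa)\,v_{1\kappa}(t)\tag{18}$$
for some $b_\kappa\ge0$ and phases $\phi_\kappa$. Choose initial states with $\varphi(0)^{\mathsf T}\tilde x_1(0)=-2$. Give the other agents zero delay.

**Step 2: the delays.** For channel $\kappa$, divide time into blocks $[t_c-\pi/2,t_c+\pi/2)$ with $t_c\in\phi_\kappa+\pi\mathbb Z$. On each block set
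$$t-\tau_{1\kappa}(t)=t_c-\pi+\beta+\sigma(t-t_c),\tag{19}$$
where $\sigma$ takes values in $[-\delta,\delta]$, satisfies (13), and may depend on the block. Then $\tau_{1\kappa}\in[\pi-2\beta,\pi]$. The values of (19) in a later block exceed those in an earlier one. Hence every such choice lies in $\mathcal D(\bar\tau,J,r)$.

The right side of (19) is at most $t_c-\pi/2$. So a block uses only commands issued up to its starting time. Blocks that start before time zero therefore apply zero input, and on them we choose any admissible $\sigma$.

We treat the remaining blocks, of all channels, in the order of their starting times. By causality, the commands that a block can use are already determined by the earlier choices. Apply Lemma 5 to $u(s)=u_{1\kappa}(t_c-\pi+\beta+s)$. We obtain a $\sigma$ for which the $\kappa$th term of (18) has integral at most $2^{-n}$ over the $n$th block, $n\ge1$.

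**Step 3: no convergence.** Let $t_\kappa\in(t-\pi,t]$ be the start of the current block of channel $\kappa$. For $t\ge\pi$, integrating (18) gives
$$\varphi(t)^{\mathsf T}\tilde x_1(t)\le-1+\sum_\kappa b_\kappa\int_{t_\kappa}^t\sin(s-\phi_\kappa)\,v_{1\kappa}(s)\,ds.$$
Suppose $\tilde x_1\to0$. With a left inverse $B^+$ of $B$, we have $v_1=B^+(\dot{\tilde x}_1-A\tilde x_1)$ almost everywhere. Integration by parts shows that each remaining integral tends to zero. The left side also tends to zero, a contradiction. ∎

**Remark 2.** We do not claim necessity when $\omega\bar\tau<\pi$, where a protocol might react within a block. Nor do we claim it for multi-input agents whose channels must share one delay. Theorems 1 and 2 remain valid in both cases.

## 5 Evaluation of the Bound and Example

### 5.1 Evaluation

If $\omega J<2\pi/3$, condition (3) holds, and if $\omega J\ge\pi$, it fails. In between, for $r>0$, Lemma 3 decides it through finitely many runs of the scalar recursion (11). The two ends of the curve have explicit descriptions.

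**Theorem 4.** *The function $\Theta$ has the following properties.*

1. *$\Theta(0)=\pi$.*
2. *$\Theta(R)=2\pi/3$ if and only if $R\ge R^*:=\arccos(-1/3)-\pi/3=0.863\ldots$.*
3. *As $R\to0$,*
$$\Theta(R)=\pi-(2x_0+o(1))\sqrt R,$$
*where $x_0=0.924\ldots$ maximizes Dawson's integral $D(y)=e^{-y^2}\int_0^ye^{s^2}ds$.*

*Proof.* Part 1 follows from $\lambda(M(\mu^{k,0}))=(k+1)\cos\beta$.

For part 2, note that $\Theta(R)>2\pi/3$ exactly when (2) holds for some $k$ at $\beta=\pi/3$. It fails there for $k=1$. For $k=2$ the two row sums agree, and
$$\lambda(M(\mu^{2,R}))=3\cos\beta\cos(R/2)-\sin\beta\sin(R/2).\tag{20}$$
At $\beta=\pi/3$, the length $k=2$ is allowed for $R<\pi/3$, and (20) equals $\sqrt3\cos(R/2+\pi/6)$. This exceeds one exactly when $R<R^*$. A length $k\ge3$ requires $R<\pi/6<R^*$, so it adds no further values of $R$.

For part 3, fix $x>0$ and take $\delta=x\sqrt R$. Put $y_l=\mu_l^{k,R}/\sqrt R$ and $Y=k\sqrt R/2$. Since $c^\mp(\mu_l)=\sin(\delta\pm\mu_l)$, the recursion (11) becomes
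$$F_l-F_{l-1}=\sqrt R\,\big(x+y_l(1-2F_{l-1})\big)+O(R)(1+|F_{l-1}|).$$
This is a first-order scheme with step $\sqrt R$ for
$$F'=x+y(1-2F),\qquad F(-Y)=0,$$
whose solution satisfies $F(Y)=2xD(Y)$. The discrete Gronwall inequality gives $F_k=2xD(Y)+O(\sqrt R)$, uniformly over the allowed $k$.

As $R\to0$, the allowed values of $Y$ fill $[0,x]$. Hence
$$\max_kF_k\to2x\max_{0\le Y\le x}D(Y).$$
From $D'=1-2yD$ we get $2x_0D(x_0)=1$. The limit is therefore below one for $x<x_0$ and above one for $x>x_0$. Since $2\beta=\pi-2x\sqrt R$, Lemma 3 completes the proof. ∎

The table gives rounded values of $\Theta$ and the number $k$ of steps that attains them.

| $R=\omega r$ | 0.1 | 0.2 | 0.4 | 0.6 | $\ge R^*$ |
|---|---|---|---|---|---|
| $\Theta(R)$ | 2.64 | 2.48 | 2.31 | 2.23 | 2.09 |
| $k$ | 5 | 3 | 2 | 2 | 1 |

### 5.2 Numerical example

Consider the oscillators $\ddot y_i+y_i=v_i$, so that $\omega=1$. The guarantee of [1] covers constant delays below $\pi/2$. We take $\bar\tau=100$ and $r=0.4$.

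1. For $J=2.3$, a single step gives $\lambda=2\cos1.15\approx0.82$. Two equal steps, $0.4$ apart, give $\lambda\approx1.02$ by (20). Theorem 2 yields one protocol for all $N$, all graphs in $\mathbb G^N_{\mathcal C}$ and all delays in the class.

2. For $J=2.4$, the lengths $k=1$ and $k=2$ give $\lambda\approx0.72$ and $\lambda\approx0.88$, and (2) excludes $k\ge3$. By Theorem 3, every causal protocol fails, even for a single agent.

In the second case, every individual delay still leaves the agent controllable. To see this, fix a delay and shift the commands by the midpoint of its range, so that $|\sigma(t)-t|\le\beta=J/2$. Let $f$ be any sinusoid of unit amplitude and frequency, and let $t_0$ be an extremum of its primitive.

By the argument in Lemma 2, either the step at $t_0-r/2$ is not late, or the step at $t_0+r/2$ is not early. Against $f$, that step differs from an ideal step at $t_0$ by at most $1-\cos((J+r)/2)$. Using such a step at a minimum and subtracting one at a maximum gives a pulse with
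$$\int fv\,dt\ge2\cos\frac{J+r}2>0.$$
Thus no nonzero linear functional annihilates all the vectors $\int e^{-At}Bv\,dt$ generated by compactly supported commands, and these vectors fill $\mathbb R^2$. A controller that knew the delay in advance could therefore steer the agent to the reference in finite time. The failure at $J=2.4$ is caused by uncertainty about future delays.
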